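# Neyman Orthogonality and Pathwise Differentiability without Differentiable Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kennedy and Balakrishnan (2026) showed that Neyman orthogonality and pathwise differentiability imply each other when the target and nuisance parameters are already differentiable along enough submodels. Their forward direction also assumes a Hellinger Lipschitz target, and their reverse direction assumes a local product structure. We remove these assumptions by imposing each property at all laws near the truth. For a moment with a smooth expectation, orthogonality implies pathwise differentiability whenever the target is continuous and the nuisance moves by $o(H^{1/3})$ over a Hellinger distance $H$. The exponent is sharp: every bounded Hellinger Lipschitz functional, differentiable or not, has an orthogonal cubic moment whose nuisance moves by $O(H^{1/3})$. For orthogonality of order $k$ the sharp exponent is $1/(2k+1)$. For a $d$-dimensional nuisance in a convex model, continuity alone suffices if the expected moment is $C^d$, but not if it is $C^{d-1}$. In the reverse direction, for convex models with regression-type nuisances, we replace local product structure by a necessary and sufficient condition on the set of attainable parameter values.

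## 1 Introduction

Debiased estimators are usually justified in one of two ways. Double machine learning starts from a moment $m(Z;\beta,\eta)$ whose expectation is insensitive to the nuisance $\eta$ to first order, a property called *Neyman orthogonality* (Chernozhukov et al., 2018). Semiparametric theory starts from *pathwise differentiability* of the target $\beta$ and its influence function (Newey, 1994; Bickel et al., 1998; van der Laan and Robins, 2003).

Chen, Kennedy and Balakrishnan (2026), henceforth CKB, connect the two. Their Theorem 1 shows that an orthogonal moment is proportional to an influence function. It assumes that $\beta$ is Hellinger Lipschitz and that both $\beta$ and $\eta$ are differentiable along a class of submodels with dense scores. Their Theorem 2 is a converse. It assumes a *local product structure*, meaning that every coordinate direction is the velocity of $(\beta,\eta)$ along some regular submodel. Both theorems require $m$ to be bounded at the truth and differentiable in $L_2$.

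Later work has clarified parts of this picture. Argañaraz and Escanciano (2026) allow unbounded moments and singular Jacobians, although their link to pathwise differentiability still assumes that the target has a derivative along the paths considered. Graham and Rotnitzky (2026) show that some assumption is needed: in linear ill-posed inverse problems, an orthogonal moment can coexist with a nondifferentiable target. They also give conditions that restore differentiability in that class. These results leave open how much regularity is needed in general before orthogonality produces a derivative.

We answer this question for moments that are orthogonal at every law near the truth, as the augmented inverse probability weighted and residual-on-residual moments are. A Taylor expansion at the truth has a quadratic remainder, which suggests that the nuisance must move by $o(H^{1/2})$. Expanding at two laws at once cancels that remainder. Theorem 1 shows that $o(H^{1/3})$ suffices, with no differentiability of $\beta$, $\eta$ or $m$ and no Lipschitz condition on $\beta$. Theorem 2 shows that at $O(H^{1/3})$ orthogonality says nothing about differentiability. Theorem 3 shows that, in convex models, this obstruction disappears for finite-dimensional nuisances.

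For the reverse direction, Theorem 4 determines all Jacobians that an influence-function moment can have in a convex model with a regression-type nuisance. Orthogonality and the normalization of the Jacobian are automatic exactly when the attainable parameter set is not tangent to a hyperplane. No coordinate submodel has to be constructed.

Our hypotheses and those of CKB are not nested, since we impose conditions at nearby laws and ask for more smoothness of the *expected* moment. Remarks 3 and 6 show that the results fail if the defining property holds only at the truth. The counterexamples and the proof of Theorem 3 adapt ideas from the theory of critical values (Whitney, 1935; Morse, 1939; Kupka, 1965), which we credit where they are used.

## 2 Background

Let $\mathcal P$ be a model dominated by a $\sigma$-finite measure $\nu$, and fix $P_0\in\mathcal P$. We write $Pf=\int f\,dP$ and $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2d\nu$. The Cauchy–Schwarz inequality gives

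$$|(Q-P)f|\le \sqrt2\,H(P,Q)\left(\|f\|_{L_2(P)}+\|f\|_{L_2(Q)}\right). \tag{1}$$

The letter $C$ denotes a constant that may change from line to line.

### 2.1 Regular Submodels and Pathwise Derivatives

**Definition 1 (Pathwise differentiability).** A family $\{P_t:|t|<\epsilon\}\subset\mathcal P$ through $P_0$ is a *regular submodel* with mean-zero score $s\in L_2(P_0)$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to\frac12s\sqrt{p_0}$ in $L_2(\nu)$. A functional $\beta:\mathcal P\to\mathbb R$ is *pathwise differentiable* at $P_0$, with mean-zero *influence function* $\varphi\in L_2(P_0)$, if along every regular submodel

$$\beta(P_t)=\beta(P_0)+t\,P_0(\varphi s)+o(t).$$

These are the definitions used by CKB. Along any regular submodel, $H(P_t,P_0)=O(|t|)$. The following is a variant of Lemma I.7.2 of Ibragimov and Has'minskii (1981).

**Lemma 1 (Differentiation of expectations).** Let $\{P_t\}$ be a regular submodel with score $s$. If $f_t\to f_0$ in $P_0$-probability and $\limsup_{t\to0}(P_tf_t^2+P_0f_t^2)<\infty$, then
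$$(P_t-P_0)f_t=t\,P_0(f_0s)+o(t).$$
(Proof in Appendix A.1.)

### 2.2 Estimating Functions and Neyman Orthogonality

Let $\eta:\mathcal P\to\mathcal H$, where $\mathcal H$ is a convex subset of a normed space $\mathcal V$. Write $\theta(P)=(\beta(P),\eta(P))$ and $\theta_0=(\beta_0,\eta_0)=\theta(P_0)$. After translating $\mathcal H$ and shrinking $\mathcal V$, we may assume that $\mathcal H-\eta_0$ spans $\mathcal V$. We give $\mathbb R\times\mathcal V$ the norm $\|(b,h)\|=|b|+\|h\|$.

For an estimating function $m$, put
$$m_\theta=m(\cdot\,;\theta),\qquad m_0=m_{\theta_0},\qquad M_P(\theta)=Pm_\theta,\qquad M=M_{P_0}.$$
The Jacobian at $P$ is $G_P=\partial_\beta M_P(\theta(P))$, and $G=G_{P_0}$. Fix $\delta>0$ and $L<\infty$, and define the neighborhoods
$$N=\{\theta\in\mathbb R\times\mathcal H:\|\theta-\theta_0\|<\delta\},\qquad 
\mathcal U=\mathcal U_\delta=\{P\in\mathcal P:H(P,P_0)<\delta,\ \|\theta(P)-\theta_0\|<\delta\}.$$

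**Definition 2 (Orthogonality of order $k$).** Suppose $M_P(\theta(P))=0$. We call $m$ *orthogonal of order $k$ at $P$* if, for each $\eta\in\mathcal H$,
$$M_P\big(\beta(P),\,\eta(P)+u\{\eta-\eta(P)\}\big)=o(u^k)\qquad\text{as }u\downarrow0.$$
The case $k=1$ is *Neyman orthogonality*.

For $k=1$ this is the definition of Chernozhukov et al. (2018). It implies that of CKB, and the two agree when $\eta(P)$ is interior to $\mathcal H$. Higher orders are studied by Mackey et al. (2018).

## 3 Equivalence without Differentiable Coordinates

Section 3.1 proves the forward direction and its sharpness for a general nuisance. Section 3.2 treats finite-dimensional nuisances, and Section 3.3 proves the reverse direction.

### 3.1 Neyman Orthogonality Implies Pathwise Differentiability

**Assumption 1 (Correct specification).** $M_P(\theta(P))=0$ for all $P\in\mathcal U$.

**Assumption 2 (Second moments and continuity).** $Pm_\theta^2\le L$ for all $P\in\mathcal U$ and $\theta\in N$. Moreover, $m_\theta\to m_0$ in $P_0$-probability as $\theta\to\theta_0$.

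**Assumption 3 (Expansion of order $r>1$).** For each $P\in\mathcal U$ and each integer $1\le j<r$ there is a symmetric $j$-linear form $A_{P,j}$ on $\mathbb R\times\mathcal V$, of norm at most $L$, such that
$$\Big|M_P(\theta(P)+\Delta)-\sum_{1\le j<r}A_{P,j}[\Delta^j]\Big|\le L\|\Delta\|^r\qquad\text{whenever }\theta(P)+\Delta\in N.$$
Here $[\Delta^j]$ stands for $j$ copies of $\Delta$.

Assumption 2 allows unbounded and discontinuous moments. Assumption 3 concerns only their expectations. Given Assumption 1, it holds with $r=3$ when the $M_P$ have three uniformly bounded derivatives on $N$.

Suppose $m$ is orthogonal of order $k<r$ at $P$, and let $h=\pm\{\eta-\eta(P)\}$ with $\eta\in\mathcal H$. Comparing Definition 2 with Assumption 3 gives $A_{P,j}[(0,h)^j]=0$ for $j\le k$. By multilinearity, for $\Delta=(b,h)$,

$$A_{P,1}[\Delta]=G_Pb,\qquad |A_{P,j}[\Delta^j]|\le jL|b|\,\|\Delta\|^{j-1}\quad(2\le j\le k). \tag{2}$$

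The terms of orders $k+1,\dots,2k$ need not be small. The next lemma eliminates them by using orthogonality at a second law.

**Lemma 2 (Two-law expansion).** Let $k<r\le 2k+1$, let Assumption 3 hold, and let $m$ be orthogonal of order $k$ at $P,Q\in\mathcal U$. Put $\Delta=(b,h)=\theta(Q)-\theta(P)$. For every $c\in\mathbb R$,
$$|G_Pb+c|\le C\Big\{\sup_{0\le u\le1}\big|(Q-P)m_{\theta(P)+u\Delta}-c\big|+\|\Delta\|^r+|b|\big(\|\Delta\|+|G_Q-G_P|\big)\Big\},$$
where $C$ depends only on $k$, $L$ and $\delta$. (Proof in Appendix A.2.)

**Theorem 1 (Orthogonality implies pathwise differentiability).** Let $k\ge1$ be an integer and $k<r\le2k+1$. Suppose that Assumptions 1–3 hold, that $G\ne0$, and that $m$ is orthogonal of order $k$ at every $P\in\mathcal U$. Put $\varphi=-G^{-1}m_0$.

1. Let $\{P_t\}$ be a regular submodel with score $s$ such that
$$\beta(P_t)\to\beta_0\qquad\text{and}\qquad\|\eta(P_t)-\eta_0\|=o(|t|^{1/r}).$$
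Then $\beta(P_t)=\beta_0+tP_0(\varphi s)+o(t)$. In particular, if $\beta$ is Hellinger continuous at $P_0$ and $\|\eta(P)-\eta_0\|=o(H(P,P_0)^{1/r})$, then $\beta$ is pathwise differentiable at $P_0$ with influence function $\varphi$.
2. For some $\delta'>0$ and all $P,Q\in\mathcal U_{\delta'}$,
$$|\beta(Q)-\beta(P)|\le C\{H(P,Q)+\|\eta(Q)-\eta(P)\|^r\}.$$
3. If $r\le k+1$, part 1 needs Assumption 3 and orthogonality only at $P_0$.

Ordinary Neyman orthogonality with a smooth expected moment is the case $k=1$, $r=3$.

*Proof.* We first show that

$$G_P\to G\qquad\text{as }H(P,P_0)+\|\theta(P)-\theta_0\|\to0. \tag{3}$$

Fix $0<a<\delta/2$, and let $\rho=\min(r,2)$ and $\theta'=\theta(P)+(a,0)$. Assumption 3 at $P$ and at $P_0$ gives
$$|M_P(\theta')-G_Pa|\le Ca^\rho,\qquad |M(\theta')-Ga|\le Ca^\rho+o(1).$$
By (1) and Assumption 2, $M_P(\theta')-M(\theta')\to0$. Hence $\limsup|G_P-G|\le Ca^{\rho-1}$, and letting $a\downarrow0$ proves (3).

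**Part 1.** Write $\Delta_t=(b_t,h_t)=\theta(P_t)-\theta_0$ and $c_t=tP_0(m_0s)$. Since $\Delta_t\to0$, we have $P_t\in\mathcal U$ for small $t$. For any choice of $u_t\in[0,1]$, Lemma 1 applies to $f_t=m_{\theta_0+u_t\Delta_t}$. Choosing $u_t$ to attain the supremum below to within $t^2$ gives

$$\sup_{0\le u\le1}\big|(P_t-P_0)m_{\theta_0+u\Delta_t}-c_t\big|=o(|t|). \tag{4}$$

Because $r>1$,

$$\|\Delta_t\|^r\le2^r\big(|b_t|^r+\|h_t\|^r\big)=o(|b_t|+|t|). \tag{5}$$

Apply Lemma 2 to $P_0$, $P_t$ and $c_t$. By (3)–(5),

$$Gb_t+c_t=o(|b_t|+|t|). \tag{6}$$

Since $G\neq0$, this first yields $b_t=O(|t|)$ and then $b_t/t\to-G^{-1}P_0(m_0s)$. The second assertion follows from $H(P_t,P_0)=O(|t|)$.

**Part 2.** Apply Lemma 2 with $c=0$. By (1), the supremum is at most $CH(P,Q)$. Therefore
$$|G_P||b|\le C\{H(P,Q)+\|h\|^r\}+C|b|\{|b|^{r-1}+\|\Delta\|+|G_Q-G_P|\}.$$
By (3), for small $\delta'$ we have $|G_P|\ge|G|/2$ and the last term is at most $|G||b|/4$. Rearranging proves the claim.

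**Part 3.** If $r\le k+1$, every term of the expansion at $P_0$ has order at most $k$. Then (2) and (5) give $M(\theta(P_t))=Gb_t+o(|b_t|+|t|)$. Assumption 1 and (4) give
$$M(\theta(P_t))=-(P_t-P_0)m_{\theta(P_t)}=-c_t+o(|t|).$$
So (6) holds again. ∎

**Remark 1 (Comparison with the first-order argument).** If $M$ is only Fréchet differentiable at $\theta_0$, the proof of part 3 still works when $\|\eta(P_t)-\eta_0\|=O(|t|)$. This is the regime of CKB. They treat a dense class of submodels and reach the others through a Hellinger Lipschitz assumption, following Luedtke and Chung (2024). By part 2, that assumption becomes a conclusion when $\beta$ is continuous and $\eta$ is Hölder with exponent $1/r$.

We now show that the exponent cannot be improved, even for polynomial moments on a Hilbert space.

**Theorem 2 (Sharpness).** Let $k\ge1$ and $r=2k+1$. There are a separable Hilbert space $\mathcal V=\mathcal H$ and a continuous polynomial $g:\mathcal V\to\mathbb R$ of degree $r$ with the following property.

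Let $\mathcal P$ be any model, $\beta:\mathcal P\to\mathbb R$ any bounded Hellinger Lipschitz functional, and $\psi$ any bounded measurable function. Then there are constants $a_0,a_1$ and a nuisance $\eta:\mathcal P\to\mathcal V$ with
$$\|\eta(P)-\eta(Q)\|\le C\,H(P,Q)^{1/r}$$
such that the moment
$$m(z;\beta,\eta)=\psi(z)+a_0+a_1g(\eta)-\beta$$
satisfies Assumptions 1–3 around every $P_0$. At every $P$ it is orthogonal of order $k$, with $G_P=-1$ and $m_{\theta(P)}=\psi-P\psi$.

In particular, $o$ cannot be replaced by $O$ in part 1 of Theorem 1.

*Proof.* Let $\sigma=\frac12-\frac1r$, and let $\mathcal V$ be the Sobolev space of real functions on $\mathbb R$ with
$$\|h\|^2=\int(1+\xi^2)^\sigma|\hat h(\xi)|^2d\xi<\infty.$$
By the Sobolev embedding theorem, $\mathcal V$ embeds continuously in $L_j(\mathbb R)$ for $2\le j\le r$. Define
$$\chi(x)=\frac{\int_0^xy^k(1-y)^kdy}{\int_0^1y^k(1-y)^kdy},\qquad g(\eta)=\int_{\mathbb R}\chi(\eta(x))\,dx.$$
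The monomials of $\chi$ have degrees between $k+1\ge2$ and $r$, so $g$ is a continuous polynomial on $\mathcal V$. Also $\chi(0)=0$, $\chi(1)=1$, and the first $k$ derivatives of $\chi$ vanish at $0$ and $1$.

Choose $a_0$ and $a_1>0$ so that $u(P)=\{\beta(P)-P\psi-a_0\}/a_1$ lies in $[0,1]$ for all $P$. By (1), $u$ is Hellinger Lipschitz. Set
$$\eta(P)=\mathbf 1_{[0,u(P)]}.$$
The indicator of an interval of length $l\le1$ has squared norm at most
$$C\int(1+\xi^2)^\sigma\min(l^2,\xi^{-2})\,d\xi\le Cl^{1-2\sigma}=Cl^{2/r}.$$
This proves the Hölder bound.

Since $g(\eta(P))=u(P)$, we have $m_{\theta(P)}=\psi-P\psi$, which gives Assumption 1. Assumption 2 holds because $g$ is continuous and bounded on bounded sets. As $\eta(P)$ takes only the values $0$ and $1$,
$$M_P\big(\theta(P)+(b,h)\big)=-b+a_1\sum_{j=k+1}^{r}\frac1{j!}\int\chi^{(j)}(\eta(P))\,h^j\,dx .$$
The coefficients $\chi^{(j)}(\eta(P))$ are uniformly bounded. Hölder's inequality and the embeddings therefore give Assumption 3, orthogonality of order $k$, and $G_P=-1$.

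For the last assertion, take Bernoulli laws with mean $\mu\in[\frac14,\frac34]$ and $\beta=|\mu-\frac12|$. This functional is Hellinger Lipschitz but is not pathwise differentiable at $\mu=\frac12$. ∎

**Remark 2 (The degree of the counterexample).** The use of a polynomial with two critical points comes from the infinite-dimensional counterexamples to Sard's theorem of Kupka (1965) and Bates and Moreira (2001); see also Lerario et al. (2024). Here the critical points form a curve with the required Hölder exponent. The degree $2k+1$ is minimal. If each $M_P$ equals its expansion of degree $2k$, the term $\|\Delta\|^r$ is absent from Lemma 2, and part 1 of Theorem 1 needs only $\theta(P_t)\to\theta_0$.

**Remark 3 (Sharpness of the other cases).** For $k<r<2k+1$, repeat the construction with $\mathcal V=L_r[0,1]$ and a smooth $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Then $|\chi(x+y)-\chi(x)|\le C|y|^r$ for $x\in\{0,1\}$, so $M_P(\theta(P)+(b,h))=-b+O(\|h\|^r)$. Thus the exponent $1/r$ is sharp for every $r$ in Theorem 1.

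Orthogonality at nearby laws is also needed. In the Bernoulli model take
$$\eta=|\mu-\tfrac12|^{1/(k+1)},\qquad\beta=\mu+|\mu-\tfrac12|,\qquad m=z+\eta^{k+1}-\beta.$$
At $\mu=\frac12$ all hypotheses of part 1 hold with $r=2k+1$, except that $m$ is orthogonal only at $P_0$. The conclusion fails. Hence orthogonality at a single law has the sharp exponent $1/(k+1)$, while orthogonality on a neighborhood has the sharp exponent $1/(2k+1)$.

### 3.2 Finite-Dimensional Nuisance Parameters

In a convex model with a finite-dimensional nuisance, no rate is needed. The reason is an envelope theorem for critical points that may be degenerate and need not be extrema. For maximizers, envelope theorems of this kind are classical (Milgrom and Segal, 2002).

**Lemma 3 (Envelope theorem for critical points).** Let $d\ge1$, let $\Omega\subset\mathbb R\times\mathbb R^d$ be open, and let $B\in C^d(\Omega)$. Suppose that $w\mapsto\eta_w$ is continuous on an interval, with $(w,\eta_w)\in\Omega$ and $\partial_\eta B(w,\eta_w)=0$ throughout. Then $w\mapsto B(w,\eta_w)$ is differentiable, with derivative $(\partial_wB)(w,\eta_w)$. (Proof in Appendix A.3.)

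**Theorem 3 (Continuity suffices in finite dimensions).** Let $\mathcal P$ be convex, let $\mathcal H\subset\mathbb R^d$ be open, and let $\theta$ be Hellinger continuous near $P_0$. Suppose that Assumptions 1 and 2 hold. For every $P\in\mathcal U$, suppose that $M_P\in C^d(N)$ and that $m$ is Neyman orthogonal at $P$. Finally, suppose that $G_P\to G\neq0$ as $H(P,P_0)\to0$.

Then $\beta$ is pathwise differentiable at $P_0$ with influence function $-G^{-1}m_0$. For each $d\ge2$, the statement is false with $C^{d-1}$ in place of $C^d$.

*Proof.* Choose a Hellinger ball around $P_0$, contained in $\mathcal U$, on which $\theta$ is continuous and $|G_P|\ge|G|/2$. The ball is convex because $H^2(\cdot,P_0)$ is convex. For $Q$ in the ball, put $\varphi_Q=-G_Q^{-1}m_{\theta(Q)}$.

Fix $P$ in the ball and define
$$Q_w=(1-w)P_0+wP,\qquad F(w,\theta)=(1-w)M(\theta)+wM_P(\theta).$$
Then $F\in C^d(\mathbb R\times N)$. At each point $(w,\theta(Q_w))$ with $w\in[0,1]$,
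$$F=0,\qquad\partial_\eta F=0,\qquad\partial_\beta F=G_{Q_w}\ne0,\qquad\partial_wF=(P-P_0)m_{\theta(Q_w)}.$$
Near such a point, the implicit function theorem writes the zero set of $F$ as the graph $\beta=B(w,\eta)$ of a $C^d$ function. By continuity of $\theta$, the curve $w\mapsto(w,\theta(Q_w))$ locally lies on this graph. Along it, $\partial_\eta B=0$ and $\partial_wB=(P-P_0)\varphi_{Q_w}$. Lemma 3 gives
$$\frac{d}{dw}\beta(Q_w)=(P-P_0)\varphi_{Q_w},\qquad 0\le w\le1.$$

Now let $\{P_t\}$ be a regular submodel. By the mean value theorem,
$$\beta(P_t)-\beta_0=(P_t-P_0)\varphi_{R_t}$$
for some mixture $R_t$ of $P_0$ and $P_t$. Since $H(R_t,P_0)\to0$, we have $\theta(R_t)\to\theta_0$ and $G_{R_t}\to G$. By Assumption 2, Lemma 1 applies to $f_t=\varphi_{R_t}$ and proves the first claim.

For the second claim we use the theorem of Whitney (1935). For each $d\ge2$ there are $g\in C^{d-1}(\mathbb R^d)$ and a continuous arc $x:[0,1]\to\mathbb R^d$ on which $\nabla g=0$ and $g$ is not constant. Choose $u_*$ at which $g\circ x$ is not locally constant. Choose $u_n\to u_*$ so that the numbers $e_n=|g(x(u_n))-g(x(u_*))|$ lie in $(0,\frac12)$ and decrease strictly to zero. Linear interpolation gives a continuous $u:[\frac14,\frac34]\to[0,1]$ with $u(\frac12)=u_*$ and $u(\frac12+e_n^2)=u_n$.

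In the Bernoulli model, set $\eta=x(u(\mu))$, $\beta=\mu+g(\eta)$ and $m=z+g(\eta)-\beta$. Every hypothesis holds with $C^{d-1}$ in place of $C^d$. However, the difference quotients of $\beta$ at $\mu=\frac12$ are unbounded. ∎

### 3.3 Pathwise Differentiability Implies Neyman Orthogonality

Let $\Theta=\{\theta(P):P\in\mathcal P\}$ be the set of attainable parameter values.

**Definition 3 (First-order constraint).** A bounded linear functional $\lambda$ on $\mathbb R\times\mathcal V$ is a *constraint* at $\theta_0$ if
$$\lambda(\theta-\theta_0)=o(\|\theta-\theta_0\|)\qquad\text{as }\theta\to\theta_0\text{ in }\Theta.$$

The constraints form a linear space that depends only on the set $\Theta$ near $\theta_0$. A nonzero constraint says that $\Theta$ is tangent to a closed hyperplane there.

**Assumption 4 (Continuous attainability and stability under mixing).** The model $\mathcal P$ is convex, and the following hold.

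1. For each $\epsilon>0$, every $\theta\in\Theta$ close enough to $\theta_0$ equals $\theta(P)$ for some $P$ with $H(P,P_0)<\epsilon$.
2. For all $P\in\mathcal U$ and $w\in[0,1]$,
$$\|\eta((1-w)P_0+wP)-\eta_0\|\le L\|\eta(P)-\eta_0\|.$$

The first condition asks for continuity where local product structure asks for differentiability in quadratic mean. The second holds with $L=1$, in any $L_p$ norm, for densities. It also holds for regression functions and propensity scores when the covariate laws are mutually absolutely continuous. In each case the value under a mixture lies pointwise between the values under its two components.

**Definition 4 (Influence-function moments).** Let $\mathcal M$ be the class of estimating functions $m$ with the following properties.

- (a) At every $P\in\mathcal U$, $\beta$ is pathwise differentiable with influence function $m_{\theta(P)}$.
- (b) For some $L_m<\infty$, $\|m_\theta-m_{\theta'}\|_{L_2(P)}\le L_m\|\theta-\theta'\|$ for all $P\in\mathcal U$ and $\theta,\theta'\in N$.
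- (c) There is a bounded linear functional $\dot M$ with $M(\theta)=\dot M(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ on $N$.

For $m\in\mathcal M$, define
$$\lambda_m(b,h)=\dot M(b,h)+b.$$
Then $\lambda_m=0$ exactly when $m$ is Neyman orthogonal at $P_0$ and $G=-1$.

**Theorem 4 (Exact condition for the reverse direction).** Suppose that Assumption 4 holds and $\mathcal M$ is nonempty. Then
$$\{\lambda_m:m\in\mathcal M\}=\{\text{constraints at }\theta_0\}.$$
In particular, some member of $\mathcal M$ is Neyman orthogonal at $P_0$ with $G=-1$. Every member has these two properties if and only if zero is the only constraint.

*Proof.* We first note that $\beta$ is Hellinger continuous at each $P\in\mathcal U$. Any sequence converging to $P$ has a subsequence $(R_n)$ with $H(R_n,P)\le n^{-2}$. The family equal to $R_n$ at $t=1/n$ and to $P$ elsewhere is a regular submodel with score zero. So $\beta(R_n)\to\beta(P)$ by (a).

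**Part 1: each $\lambda_m$ is a constraint.** Take $P$ with $\tau=H(P,P_0)$ and $\Delta=\theta(P)-\theta_0$ both small. Put $Q_w=(1-w)P_0+wP$ and $\theta_w=(\beta_w,\eta_w)=\theta(Q_w)$. We have $H(Q_w,P_0)\le\tau$. Continuity of $\beta$ and Assumption 4(2) then give $Q_w\in\mathcal U$ for all $w\in[0,1]$. In particular, $w\mapsto\beta_w$ is continuous.

For $0<w<1$, the family $v\mapsto Q_{w+v}$ is a linear tilt of $Q_w$ with bounded score $(p-p_0)/q_w$. By (a),
$$\frac{d\beta_w}{dw}=(P-P_0)m_{\theta_w}.$$
Also $Pm_{\theta_1}=0$, so $M(\theta_1)=-(P-P_0)m_{\theta_1}$. Let $S=\sup_w\|\theta_w-\theta_0\|\le\delta$. By (1) and (b),
$$\Big|\frac{d\beta_w}{dw}+M(\theta_1)\Big|=\big|(P-P_0)(m_{\theta_w}-m_{\theta_1})\big|\le C\tau S.$$
The mean value theorem gives

$$|\beta_w-\beta_0+wM(\theta_1)|\le C\tau S,\qquad0\le w\le1. \tag{7}$$

By (b), $|M(\theta_1)|\le L_m\|\Delta\|$. Combining this with (7) and Assumption 4(2) gives $S\le C\|\Delta\|+C\tau S$. Hence $S\le C\|\Delta\|$ for small $\tau$. Taking $w=1$ in (7),
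$$|\beta(P)-\beta_0+M(\theta(P))|\le C\,H(P,P_0)\,\|\Delta\|.$$
By (c), the expression inside the absolute value is $\lambda_m(\Delta)+o(\|\Delta\|)$. As $\theta\to\theta_0$ in $\Theta$, Assumption 4(1) lets us attain $\theta$ by laws with $H(P,P_0)\to0$. So $\lambda_m$ is a constraint.

**Part 2: each constraint occurs.** Fix $m\in\mathcal M$ and a constraint $\lambda'$. By Part 1, $\lambda=\lambda'-\lambda_m$ is a constraint. Define
$$\rho(\theta)=\|\lambda\|\operatorname{dist}(\theta,\Theta),\qquad\kappa(\theta)=\max\big\{-\rho(\theta),\,\min\{\lambda(\theta-\theta_0),\,\rho(\theta)\}\big\}.$$
The function $\kappa$ is Lipschitz and vanishes on $\Theta$.

For $0<\|\theta-\theta_0\|\le1$, choose $\theta'\in\Theta$ with $\|\theta-\theta'\|\le\operatorname{dist}(\theta,\Theta)+\|\theta-\theta_0\|^2$. Then $\|\theta'-\theta_0\|\le3\|\theta-\theta_0\|$, so
$$|\lambda(\theta-\theta_0)|\le\|\lambda\|\|\theta-\theta'\|+|\lambda(\theta'-\theta_0)|\le\rho(\theta)+o(\|\theta-\theta_0\|).$$
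It follows that $\kappa(\theta)=\lambda(\theta-\theta_0)+o(\|\theta-\theta_0\|)$. Thus $m+\kappa\in\mathcal M$ and $\lambda_{m+\kappa}=\lambda'$. ∎

Theorems 1 and 4 combine into the following equivalence.

**Corollary 1 (Equivalence on the whole model).** Let $\beta$ be Hellinger continuous. Suppose that, for every choice of $P_0\in\mathcal P$:

- Assumptions 1–4 hold with $r=3$, and $m$ satisfies (b);
- zero is the only constraint at $\theta_0$;
- $\|\eta(P)-\eta_0\|=o(H(P,P_0)^{1/3})$.

Then $m$ is Neyman orthogonal with $G_P=-1$ at every $P$ if and only if $\beta$ is pathwise differentiable with influence function $m_{\theta(P)}$ at every $P$.

*Proof.* One direction is Theorem 1 with $k=1$. The other is Theorem 4, since Assumption 3 implies (c). ∎

**Remark 4 (Variation independence).** If $\Theta$ contains a neighborhood of $\theta_0$ in $\mathbb R\times\mathcal H$, every constraint vanishes on $\mathbb R\times(\mathcal H-\eta_0)$ and is therefore zero. So, in the setting of Theorem 4, the variation independence assumed by van der Laan and Robins (2003, Lemma 1.3) suffices without the coordinate submodels added by CKB. Convexity plays a related role in the theory of double robustness; see Ying (2024).

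**Remark 5 (Targets determined by the nuisance).** Suppose $\beta=g(\eta)$ with $g$ Fréchet differentiable, and suppose every $\eta\in\mathcal H$ near $\eta_0$ is attainable. The constraints are then the multiples of $(b,h)\mapsto b-Dg(\eta_0)h$. Theorem 4 gives
$$\dot M(0,h)=-(1+G)\,Dg(\eta_0)h,$$
which is the identity behind Proposition 1 of CKB. It also shows that every value of $G$ occurs.

**Remark 6 (One law is not enough).** Let $\mathcal P$ consist of all laws on $\{-1,1\}^2$, let $P_0$ be uniform, and let $\mu_j$ be the mean of $Z_j$. Take
$$\eta=\mu_2^3,\qquad\beta=\mu_1+\mu_2^3,\qquad m=z_1+\eta-\beta.$$
Assumptions 1 and 4 hold, as do (b), (c) and variation independence. Moreover $m_0=z_1$ is an influence function at $P_0$. Yet $\partial_\eta M=1$. So condition (a) cannot be imposed at $P_0$ alone.

## 4 Discussion

We have shown that orthogonality on a neighborhood yields differentiability of the target, which need not be assumed along any submodel. For a general nuisance the required Hölder exponent is exactly $1/3$, or $1/(2k+1)$ under orthogonality of order $k$. For a $d$-dimensional nuisance in a convex model, continuity suffices, and the required integer order of smoothness of the expected moment is $d$. Under Assumption 4, the reverse direction is governed by the shape of the attainable parameter set.

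Some questions remain. Theorems 3 and 4 use mixtures, so they do not cover nonconvex models such as the partially linear model, whereas Theorem 1 has no such restriction. Our results also concern differentiability only. They do not relax the nuisance estimation rates that a first-order debiased estimator needs.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

The functions $f_t(\sqrt{p_t}+\sqrt{p_0})$ are bounded in $L_2(\nu)$ for small $t$. By Definition 1,
$$\frac{(P_t-P_0)f_t}{t}=\int f_t(\sqrt{p_t}+\sqrt{p_0})\frac{\sqrt{p_t}-\sqrt{p_0}}t\,d\nu=\tfrac12P_0(g_ts)+o(1),$$
where $g_t=f_t(1+\sqrt{p_t/p_0})$ on $\{p_0>0\}$. The $g_t$ are bounded in $L_2(P_0)$. They converge to $2f_0$ in $P_0$-probability, because $\sqrt{p_t/p_0}\to1$ in $L_2(P_0)$. Uniform integrability gives convergence in $L_1(P_0)$. Since bounded functions are dense, $g_t\to2f_0$ weakly in $L_2(P_0)$. Hence $P_0(g_ts)\to2P_0(f_0s)$. ∎

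### A.2 Proof of Lemma 2

Let $\varepsilon$ denote the expression in braces. Define two polynomials of degree at most $2k$,
$$f(u)=\sum_{1\le j<r}A_{P,j}[\Delta^j]\,u^j,\qquad g(u)=\sum_{1\le j<r}A_{Q,j}[\Delta^j]\,(u-1)^j.$$
For $u\in[0,1]$, the point $\theta(P)+u\Delta=\theta(Q)+(u-1)\Delta$ lies in $N$. By Assumption 3, $f(u)$ and $g(u)$ are within $L\|\Delta\|^r$ of the values of $M_P$ and $M_Q$, respectively, at that point. Therefore

$$\sup_{0\le u\le1}|g(u)-f(u)-c|\le C\varepsilon. \tag{8}$$

All norms on the polynomials of degree at most $2k$ are equivalent. So (8) also gives $|g^{(j)}(1)-f^{(j)}(1)|\le C\varepsilon$ for $1\le j\le k$.

By (2) and $\|\Delta\|\le2\delta$,
$$f'(0)=G_Pb,\qquad g'(1)=G_Qb,\qquad|f^{(j)}(0)|+|g^{(j)}(1)|\le C|b|\|\Delta\|\quad(2\le j\le k).$$
Put $q=f'-G_Pb$. The preceding bounds show that
$$|q^{(i)}(0)|+|q^{(i)}(1)|\le C\varepsilon,\qquad 0\le i\le k-1.$$
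The degree of $q$ is at most $2k-1$. A polynomial of that degree with zeros of order $k$ at both $0$ and $1$ vanishes identically. Thus the sum of these $2k$ absolute values is a norm on such polynomials, and $\sup_{[0,1]}|q|\le C\varepsilon$.

Integrating and using $f(0)=0$ gives $|f(1)-G_Pb|\le C\varepsilon$. Since $g(1)=0$, (8) gives $|f(1)+c|\le C\varepsilon$. The lemma follows from the triangle inequality. ∎

### A.3 Proof of Lemma 3

We need a version of the decomposition of Morse (1939) in which one variable is a parameter. A more general parametric version appears in Moreira (2001). We prove the form we use by Morse's induction.

A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. A *chart* into $\Omega\subset\mathbb R\times\mathbb R^d$ is a $C^1$ map of the form $\Psi(w,x)=(w,\psi(w,x))$. It is defined near a compact box $I\times J\subset\mathbb R\times\mathbb R^e$, where $0\le e\le d$.

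**Lemma 4 (Morse decomposition with a parameter).** Let $d,n\ge0$, let $\Omega\subset\mathbb R\times\mathbb R^d$ be open, and let $K\subset\Omega$. There are countably many charts $\Psi_i$ and sets $K_i\subset I_i\times J_i$ with $K=\bigcup_i\Psi_i(K_i)$ and the following property. For each $i$ and each $f\in C^n(\Omega)$ vanishing on $K$, there is a modulus $\omega$ such that
$$|f(\Psi_i(w,y))|\le\omega(|y-x|)\,|y-x|^n\qquad\text{for all }(w,x)\in K_i,\ y\in J_i.$$

*Proof.* We use induction on $d+n$. If $d=0$ or $n=0$, cover $\Omega$ by countably many compact boxes inside it and use identity charts. The bound is trivial for $d=0$ and follows from uniform continuity for $n=0$.

Let $d,n\ge1$. Let $K'$ be the set of points of $K$ at which $\partial_\eta f=0$ for every $f\in C^n(\Omega)$ that vanishes on $K$. Apply the case $(d,n-1)$ to $K'$. For any such $f$, the components of $\partial_\eta f$ are $C^{n-1}$ and vanish on $K'$, so they satisfy the bound with exponent $n-1$. Now integrate the derivative of $f\circ\Psi_i(w,\cdot)$ along the segment from $x$ to $y$. Since $f(\Psi_i(w,x))=0$ and $\partial_x\psi_i$ is bounded, we obtain the bound with exponent $n$.

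At a point of $K\setminus K'$, some $C^n$ function vanishing on $K$ has a nonzero partial derivative in one of the coordinates of $\eta$. The implicit function theorem gives an open set $\Omega'\subset\mathbb R\times\mathbb R^{d-1}$ and a $C^n$ map $\Gamma(w,x)=(w,\gamma(w,x))$ from $\Omega'$ into $\Omega$ whose image contains all nearby points of $K$. Apply the case $(d-1,n)$ to $\Gamma^{-1}(K)$ and compose the resulting charts with $\Gamma$. They have the required property, because $f\circ\Gamma$ is $C^n$ and vanishes on $\Gamma^{-1}(K)$. Countably many such neighborhoods cover $K\setminus K'$. ∎

*Proof of Lemma 3.* Put $v(w)=B(w,\eta_w)$ and $a(w)=(\partial_wB)(w,\eta_w)$. Both functions are continuous. It suffices to prove that, for $w_1<w_2$,

$$a>0\text{ on }[w_1,w_2]\quad\Longrightarrow\quad v(w_1)\le v(w_2). \tag{9}$$

Indeed, applying (9) to $\pm\{B(w,\eta)-cw\}$ for constants $c$ places each difference quotient of $v$ between the minimum and maximum of $a$ on the corresponding interval. Hence $v'=a$.

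Suppose that $a>0$ on $[w_1,w_2]$ but $v(w_1)>v(w_2)$. For each $c$ in the interval $T=(v(w_2),v(w_1))$, let $w(c)$ be the largest $w\in[w_1,w_2]$ with $v(w)=c$. By the intermediate value theorem, $v<c$ on $(w(c),w_2]$. So $c\mapsto w(c)$ is strictly decreasing. Define
$$K=\{(w(c),\eta_{w(c)}):c\in T\}.$$
Then $B(K)=T$, and on $K$ the value of $B$ is a decreasing function of $w$. We obtain a contradiction by showing that $B(K)$ has Lebesgue measure zero.

Apply Lemma 4 to $K$ with $n=d-1$. Fix a chart, and put $\tilde B=B\circ\Psi_i$. The components of $\partial_\eta B$ are $C^{d-1}$ and vanish on $K$. Integration along segments gives a modulus $\omega$ such that

$$|\tilde B(w,y)-\tilde B(w,x)|\le\omega(|y-x|)\,|y-x|^d\qquad\text{for }(w,x)\in K_i,\ y\in J_i. \tag{10}$$

On $K_i$ the chain rule gives $\partial_w\tilde B=a(w)>0$, since $\partial_\eta B=0$ on $K$. We can therefore cover $K_i$ by countably many boxes $I\times J\subset I_i\times J_i$ on which $\partial_w\tilde B>0$.

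Let $(w,x)$ and $(w',y)$ be points of $K_i$ in one such box, with $w\le w'$. Then
$$0\le\tilde B(w,x)-\tilde B(w',y)\le\tilde B(w,x)-\tilde B(w,y)\le\omega(|y-x|)\,|y-x|^d.$$
The first inequality holds because $B$ decreases along $K$. The second holds because $\tilde B$ increases in $w$ on the box, and the third is (10). The final bound does not involve $w$ or $w'$.

Divide $J\subset\mathbb R^e$ into $l^e$ boxes of diameter at most $C/l$. The image of $K_i\cap(I\times J)$ under $\tilde B$ is then covered by $l^e$ intervals, each of length at most $\omega(C/l)(C/l)^d$. Since $e\le d$, their total length tends to zero as $l\to\infty$. Thus $B(K)$ is a countable union of null sets, which contradicts $B(K)=T$. ∎

## B Examples

### B.1 Smooth Regression Functions in Supremum Norm

Let $|Y|\le1$, and let $X\in[0,1]^D$ have a density bounded above and away from zero uniformly over $\mathcal P$. Suppose that $\eta(P)=\mathbb E_P[Y\mid X=\cdot\,]$ lies in a fixed Hölder ball of order $\alpha$. Give $\mathcal V$ the supremum norm, as in the examples of CKB.

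Put $h=\eta(P)-\eta_0$ and $f=h(X)\{Y-\eta(P)(X)\}$. Then $(P-P_0)f=P_0h^2$, so (1) gives $\|h\|_2\le CH(P,P_0)$. The interpolation inequality $\|h\|_\infty\le C\|h\|_2^{2\alpha/(2\alpha+D)}$ on Hölder balls yields
$$\|\eta(P)-\eta_0\|_\infty\le C\,H(P,P_0)^{2\alpha/(2\alpha+D)}.$$
The nuisance condition of Theorem 1 with $r=3$ therefore holds along every regular submodel when $\alpha>D/4$. With this bound, the single-law argument of part 3 would require $\alpha>D/2$. The same two thresholds arise in the estimation theory of Robins et al. (2008).

### B.2 Quantile Instrumental Variables

Let $Z=(Y,X,W)$ and $\tau\in(0,1)$. Suppose that the conditional distribution function $F_P(\cdot\mid X,W)$ of $Y$ has three derivatives, bounded uniformly over $(X,W)$ and $P$. Suppose also that each $P$ has bounded functions $\gamma_P$ and $a_P$ satisfying
$$P\{Y\le\gamma_P(X)\mid W\}=\tau,\qquad\mathbb E_P\big[a_P(W)F_P'(\gamma_P(X)\mid X,W)\mid X\big]=1.$$
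Take $\beta(P)=\mathbb E_P\gamma_P(X)$ and $\eta(P)=(\gamma_P,a_P)$, with the supremum norm, and set
$$m(z;\beta,\gamma,a)=\gamma(x)-\beta+a(w)\big[\tau-\mathbf 1\{y\le\gamma(x)\}\big].$$
Because of the indicator, $m$ is not differentiable in $L_2(P_0)$, and Theorem 1 of CKB does not apply. Its expectation is
$$M_P(\theta)=\mathbb E_P\big[\gamma(X)+a(W)\{\tau-F_P(\gamma(X)\mid X,W)\}\big]-\beta.$$
The two defining equations give correct specification and Neyman orthogonality at every $P$, and $G_P=-1$. Taylor's theorem gives Assumption 3 with $r=3$. Assumption 2 holds because $m$ is bounded on $N$ and $P_0\{Y=\gamma_{P_0}(X)\}=0$.

Now suppose that the inverse problems satisfy the stability bound
$$\|\gamma_P-\gamma_{P_0}\|_\infty+\|a_P-a_{P_0}\|_\infty=o\big(H(P,P_0)^{1/3}\big).$$
By (1), $\beta$ is then Hellinger continuous at $P_0$. Theorem 1 shows that it is pathwise differentiable with influence function $m_0$. Neither solution has to be differentiable along any submodel.

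### B.3 Risk at a Degenerate Stationary Point

Let $\mathcal P$ be convex. Let the loss $\ell(z;\eta)$ be $C^d$ in $\eta\in\mathbb R^d$, with derivatives of orders $0,\dots,d$ bounded uniformly in $z$ on compact sets of $\eta$. Let $\eta(P)$ be any Hellinger continuous choice of stationary point of $\eta\mapsto P\ell(\cdot\,;\eta)$, and put $\beta(P)=P\ell(\cdot\,;\eta(P))$.

Stationarity makes $m=\ell(z;\eta)-\beta$ Neyman orthogonal at every $P$. By Theorem 3, $\beta$ is pathwise differentiable with influence function $\ell(z;\eta_0)-\beta_0$. The stationary point may be a saddle point, and its Hessian may be singular.

For instance, if $z\in[-1,1]$ and $\ell=\eta^4/4-\eta z$, then $\eta(P)=(\mathbb E_PZ)^{1/3}$. At a law with mean zero, this nuisance has no derivative along any submodel whose score is correlated with $Z$. The coordinate smoothness assumption of CKB fails whenever such a submodel exists, while Theorem 3 still applies.
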